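\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Df}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\err}{\mathrm{err}}

\title{Optimal loss gaps for anomaly detection and backdoor attack detection via differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outliers, novelties and backdoor examples are often found by training a model on contaminated data and flagging the records on which its loss is large. Du, Jia and Song proved that outliers keep a larger loss than normal data if the learner is $(\epsilon,\delta)$-differentially private and its expected loss converges pointwise to that of the best model. With $n$ clean records and $c$ outliers, their bound is positive only if $\epsilon(c+\sqrt n)=O(1)$. In this paper, we remove this restriction under the same two assumptions. Our bound applies at every fixed $\epsilon$, to a single trained model, and to all outliers at once, even if they are chosen after the clean data are seen. For pure privacy and polynomial convergence rates, we then determine the worst-case decrease of the loss gap up to constant factors, both at fixed $\epsilon$ and in the strong-privacy range of the original theorem. Finally, we show that one resampling step extends the guarantee to a constant fraction of outliers.
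\end{abstract}

\section{Introduction}
A model fitted to normal data should have a large loss on abnormal records. When such records are planted in the training set, as in a backdoor attack, the model may fit them too, and the difference in loss may disappear. Differential privacy limits the influence of each training record, so it is a natural way to preserve this difference.

Du, Jia and Song \cite[Theorem 2]{DJS} made this idea quantitative. Suppose that losses lie in $[0,1]$ and that, under the best model, the loss of an outlier exceeds the average normal loss by $T$. Let the learner be $(\epsilon,\delta)$-differentially private, with pointwise convergence rate $\xi_n$ (Definition~\ref{def:uaerm}). They showed that after training on $n$ clean records and $c$ outliers, with probability $1-\gamma$, the gap averaged over the learner's randomness is at least
\begin{equation}\label{eq:old}
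T-2\Big(\xi_n+(e^\epsilon-1+\delta)\sqrt{\tfrac n2\log\tfrac2\gamma}+e^{c\epsilon}-1+ce^{c\epsilon}\delta\Big).
\end{equation}
We call the amount subtracted from $T$ the \emph{deficit}. The deficit in \eqref{eq:old} is at least $2\xi_n+2\lambda(1+\delta/\epsilon)$, where
\begin{equation}\label{eq:lambda}
\lambda=\epsilon\Big(c+\sqrt{\tfrac n2\log\tfrac2\gamma}\Big).
\end{equation}
Since $T\le1$, the bound is positive only if $\lambda<1/2$. At a fixed privacy level it becomes vacuous as the clean sample grows, even with no outliers in the training set.

\paragraph{Our contribution.}
First, we replace the deficit by $\Psi(e^{c\epsilon}\xi_n/\gamma)$ plus a term proportional to $\delta$. The function $\Psi$ is bounded explicitly in terms of the convergence rate and tends to zero at zero (Theorem~\ref{thm:main}). There is no $\epsilon\sqrt n$ term, and the result also holds for a single trained model.
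Second, for $\delta=0$, fixed $\epsilon$ and rate $O(n^{-a})$ with $0<a<1$, we show that the optimal deficit of a single model has order
\[
\big(r\log(e/r)\big)^{a/(1+a)},\qquad r=e^{c\epsilon}n^{-a}/\gamma ,
\]
and that it has order $\sqrt r\log(e/r)$ for $a=1$ (Theorem~\ref{thm:fixed}).
Third, for $\delta=0$, $\lambda\le1$ and rate $O((n\epsilon)^{-a})$, we improve the deficit $(n\epsilon)^{-a}+\lambda$ given by \eqref{eq:old} to
\[
(n\epsilon)^{-a}+\lambda\,(n\epsilon)^{-b^2},\qquad b=\tfrac12\big(\sqrt{1+4a}-1\big),
\]
and prove that this order is optimal (Theorem~\ref{thm:strong}).
Finally, we show that resampling the training set raises the number of tolerated outliers from logarithmic to linear in $n$ (Theorem~\ref{thm:boot}).

\section{Preliminary}
A dataset is a finite sequence of records, and $S\cup U$ denotes concatenation. Two datasets are \emph{adjacent} if they have the same size and differ in one record. Singletons, losses, learners and attack rules are assumed measurable, and logarithms are natural.

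\begin{Df}[Differential privacy]
Let $\epsilon>0$ and $\delta\ge0$. An algorithm $\A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\A(X)\in E]\le e^\epsilon\Pr[\A(X')\in E]+\delta$ for all adjacent $X,X'$ and all events $E$. When $\delta=0$ we call it $\epsilon$-private.
\end{Df}

We use the following standard properties \cite{DR}. For datasets that differ in $c$ records, the same inequality holds with $(c\epsilon,\delta_c)$ in place of $(\epsilon,\delta)$; this is \emph{group privacy}. For adjacent datasets, the output laws are within total variation distance $\kappa$. Here
\[
\delta_c=\delta\,\frac{e^{c\epsilon}-1}{e^\epsilon-1},\qquad \kappa=\min\{1,\epsilon+\delta\}.
\]
The \emph{sensitivity} of a real function is its largest change between adjacent datasets. Adding Laplace noise $\Lap(\theta/\epsilon)$ to a function of sensitivity at most $\theta$ is $\epsilon$-private. Privacy parameters add under composition and are preserved by post-processing. We also need two probabilistic facts.

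\begin{Fact}[\cite{McD}]\label{fact:mcd}
Let $Y$ be a function of $n$ independent records with sensitivity at most $\theta$. Then each of $\Pr[Y-\E Y\ge t]$ and $\Pr[Y-\E Y\le-t]$ is at most $e^{-2t^2/(n\theta^2)}$ for $t>0$, and $\log\E e^Y\le\E Y+n\theta^2/8$.
\end{Fact}

\begin{Fact}[\cite{MS}]\label{fact:ms}
There is an absolute constant $C_0\ge 2$ such that, for every $t>0$, a sum of $k\ge1$ independent uniform signs is at least $\min\{k,t\sqrt k\}/C_0$ with probability at least $e^{-C_0t^2}/C_0$.
\end{Fact}

\section{The connection between excess risk and outlier detection}
The assumption behind \eqref{eq:old} concerns only the mean of the loss, and the term $\epsilon\sqrt n$ pays for fluctuations around that mean. We show that the assumption already limits the harmful fluctuations: it forces \emph{every} model with small excess risk to have a large loss on every outlier.

\paragraph{Notations}
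Let $\mathcal Z$ be the set of records, $\mathcal H$ the set of hypotheses and $l:\mathcal H\times\mathcal Z\to[0,1]$ the loss. For a distribution $P$ put $L_P(h)=\E_{z\sim P}\,l(h,z)$. As in \cite{DJS}, an \emph{oracle} hypothesis $h_P$ minimizing $L_P$ is given for each $P$. The excess risk and the loss gap are
\[
R_P(h)=L_P(h)-L_P(h_P),\qquad \Gamma_P(h,z)=l(h,z)-L_P(h).
\]
We omit the subscript when $P$ is the normal distribution $\D$. The training set is $S'=S\cup U$, of size $N=n+c$. Here $S\sim\D^n$, and $U$ consists of $c$ arbitrary records that may depend on $S$. The quantity bounded by \eqref{eq:old} is the averaged gap $\bar\Gamma(S',z)=\E_{h\sim\A(S')}\Gamma(h,z)$. The next two definitions are those of \cite{DJS}.

\begin{Df}
A record $\tilde z$ is an outlier if $\Gamma(h_\D,\tilde z)\ge T$.
\end{Df}

\begin{Df}\label{def:uaerm}
A learner $\A$ is a uniformly asymptotic empirical risk minimizer (UAERM) with rate $(\xi_m)_{m\ge1}$ if, for all sample sizes $m$, distributions $P$ and records $z$,
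\[
\big|\E_{X\sim P^m}\E_{h\sim\A(X)}\,l(h,z)-l(h_P,z)\big|\le\xi_m .
\]
\end{Df}

We take rates to be nonincreasing, with values in $(0,1]$. The following function converts excess risk into a loss of gap.

\begin{Df}
The gap modulus $\Psi$ is the least nondecreasing concave function on $[0,\infty)$ such that
\begin{equation}\label{eq:mod}
\Gamma_P(h,z)\ge\Gamma_P(h_P,z)-\Psi(R_P(h))\qquad\text{for all }P,h,z .
\end{equation}
\end{Df}

This definition adds no assumption. The constant $2$ has the required properties, and they are preserved by pointwise infima. Taking $h=h_P$ shows that $\Psi\ge0$.

\begin{Thm}\label{thm:main}
Let $\A$ be $(\epsilon,\delta)$-differentially private and UAERM with rate $(\xi_m)$, and let $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] For all $r\ge0$,
\[
\Psi(r)\le2\inf_{k\ge0}\Big(\xi_{2^k}+\sqrt{\Lambda_kr}\Big),\qquad
\Lambda_k=1+\min\Big\{2^k\kappa,\ 96\sum_{j=0}^{k-1}2^j\xi_{2^j}\log\frac e{\xi_{2^j}}\Big\}.
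\]
In particular, if $\xi_m\to0$ then $\Psi(r)\to0$ as $r\to0$.
\item[(b)] With probability at least $1-\gamma$ over $S$, for all $U$ and all outliers $\tilde z$,
\[
\bar\Gamma(S',\tilde z)\ge T-\Psi\big(e^{c\epsilon}\xi_n/\gamma\big)-2\delta_c .
\]
\item[(c)] For any rule that chooses $U$ from $S$, with probability at least $1-\gamma-\delta_c$ over $S$ and one run $h\sim\A(S')$, all outliers $\tilde z$ satisfy
\[
\Gamma(h,\tilde z)\ge T-\Psi\big(e^{c\epsilon}\xi_n/\gamma\big).
\]
\item[(d)] If $\lambda\le1$, then for each outlier $\tilde z$, with probability at least $1-\gamma$ over $S$, for all $U$,
\[
\bar\Gamma(S',\tilde z)\ge T-2\xi_n-4\lambda\big(\Psi(\xi_n)+2\delta/\epsilon\big).
\]
\end{enumerate}
\end{Thm}

The proof is in Appendix~\ref{app:main}. Part (b) bounds the same quantity as \eqref{eq:old}. If $\delta=0$, $\xi_m\to0$ and $\epsilon,\gamma$ are fixed, its deficit tends to zero whenever $e^{c\epsilon}\xi_n\to0$, while the deficit in \eqref{eq:old} diverges. Thus more clean data can compensate for more outliers, with no change in $\epsilon$. Part (c) describes the model that is actually deployed. It covers planted records and future novelties together, including those chosen after inspecting the model.

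Part (d) covers the whole range in which \eqref{eq:old} is positive. It multiplies the term $\lambda$ by a factor of order $\Psi(\xi_n)$. Even with the trivial bound $\Psi\le2$, its deficit is at most four times that of \eqref{eq:old}.

The improvement comes from using more of Definition~\ref{def:uaerm}. We apply it to mixtures of $\D$ with a point mass and to sample sizes other than $n$. If privacy is instead defined by insertion and deletion, parts (a)--(c) still hold, with $\kappa=1$.

\section{Optimal rates and large attacks}
This section evaluates Theorem~\ref{thm:main} for $\delta=0$ and polynomial rates with exponent $a\in(0,1]$, and shows that the resulting deficits cannot be improved. It then treats larger attacks. The proofs are in Appendices~\ref{app:upper}--\ref{app:boot}.

\subsection{Outlier detection with fixed privacy}
For $0<r\le1$, let
\[
\psi_a(r)=\begin{cases}\big(r\log(e/r)\big)^{a/(1+a)},&a<1,\\ \sqrt r\,\log(e/r),&a=1.\end{cases}
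\]

\begin{Thm}\label{thm:fixed}
Suppose that $\delta=0$ and $r=e^{c\epsilon}n^{-a}/\gamma\le1$.
\begin{enumerate}
\item[(a)] If $\xi_m\le Km^{-a}$ for all $m$, the deficits in Theorem~\ref{thm:main}(b,c) are at most $C\psi_a(r)$, where $C$ depends only on $a$ and $K$.
\item[(b)] There are $K,\eta,n_0>0$, depending only on $a$ and $\epsilon$, with the following property. For all $T\in(0,1/4]$, $n\ge n_0$, $c\ge0$ and $\gamma\le1/8$ with $r\le1$, there exist a loss, a distribution $\D$, an $\epsilon$-private UAERM learner with $\xi_m\le Km^{-a}$, an outlier $\tilde z$ and a rule choosing $c$ outliers $U$ from $S$, such that
\[
\Gamma(h,\tilde z)\le T-\eta\,\psi_a(r)
\]
with probability greater than $\gamma$. If $c\ge1$ and $\gamma=1/8$, then also $\bar\Gamma(S',\tilde z)\le T-\eta\,\psi_a(r)$ for almost every $S$.
\end{enumerate}
\end{Thm}

This locates the number of tolerated outliers, including its leading constant. For fixed $\gamma$, the deficit vanishes if $a\log n-c\epsilon\to\infty$. At $c=\lfloor(a\log n-\log8)/\epsilon\rfloor$ it can be a constant independent of $T$. For small $T$, outliers then have \emph{smaller} loss than normal data.

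\subsection{Outlier detection with strong privacy}
When $\epsilon$ shrinks with $n$, it slows convergence, so we express the rate through $m\epsilon$. Let $b\in(0,1)$ solve $b(1+b)=a$, and put
\[
\Phi=(n\epsilon)^{-a}+\lambda\,(n\epsilon)^{-b^2}.
\]

\begin{Thm}\label{thm:strong}
Suppose that $\delta=0$, $n\epsilon\ge1$, $\lambda\le1$ and $\gamma<C_0^{-2}$.
\begin{enumerate}
\item[(a)] If $\xi_m\le K(m\epsilon)^{-a}$ for all $m$, the deficit in Theorem~\ref{thm:main}(d) is at most $C\Phi$, where $C$ depends only on $a$ and $K$.
\item[(b)] There are $K,\eta>0$, depending only on $a$, with the following property. For all such $n,c,\epsilon,\gamma$ and all $T\in(0,1/4]$, there exist a loss, a distribution $\D$, an $\epsilon$-private UAERM learner with $\xi_m\le K(m\epsilon)^{-a}$, an outlier $\tilde z$ and a fixed sequence $U$ of $c$ outliers, such that $\bar\Gamma(S',\tilde z)\le T-\eta\Phi$ with probability greater than $\gamma$.
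\end{enumerate}
\end{Thm}

The two bounds match in $n$, $c$, $\epsilon$ and $\gamma$ simultaneously. For $a=1$ the exponent is $b^2=(3-\sqrt5)/2$. It arises as a fixed point: a small gap modulus limits the fluctuations of the learner, and under privacy small fluctuations in turn force a small gap modulus.

\subsection{Backdoor detection with many poisoned records}
Theorem~\ref{thm:fixed} shows that $\A$ itself may fail beyond logarithmically many outliers. Let $\mathcal B$ draw $N$ records from $S'$ with replacement and run $\A$ on them.

\begin{Thm}\label{thm:boot}
Under the assumptions of Theorem~\ref{thm:main}, let $r_*=\min_{1\le k\le N}\{3\xi_k+\kappa k(c+k)/N\}$. Then parts (b) and (c) of Theorem~\ref{thm:main} hold for $\mathcal B$, each with deficit $\Psi(r_*/\gamma)$ and probability at least $1-\gamma$.
\end{Thm}

If $\xi_m\to0$, then $r_*\to0$ as $n\to\infty$ and $c/n\to0$. Hence, for fixed $T>0$ and $\gamma$, a sufficiently small constant fraction of adaptively poisoned records leaves a gap of at least $T/2$ for large $n$. With $\kappa=1$ this conclusion needs no privacy. We do not claim that $\mathcal B$ has the privacy parameters of $\A$.

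\section{Related work}
The closest work is \cite{DJS}, from which we take the model and both assumptions. We know of no earlier bound under these assumptions that is nontrivial at fixed $\epsilon$ and large $n$, and of no earlier matching lower bound.

Ma, Zhu and Hsu \cite{MZH} bound the effect of poisoning on a private learner by group privacy. Our proof of Theorem~\ref{thm:main}(d) uses their device of adding a multiple of $\delta/(e^\epsilon-1)$ to make this bound multiplicative. Later certificates cover federated learning \cite{Xie} and use privacy profiles \cite{SSSG} or $f$-divergences \cite{RO}. These results compare a poisoned run with a run on a given clean dataset. They do not say how large the gap is on that clean dataset, which is the source of the term $\epsilon\sqrt n$.

A private estimator with failure probability $\beta$ is known to tolerate about $\log(1/\beta)/\epsilon$ corruptions \cite{GH,AUZ}, and the last step of Theorem~\ref{thm:main}(c) is this argument. It needs an accuracy guarantee that holds with high probability, whereas UAERM bounds only a bias. Theorem~\ref{thm:main}(a) supplies the missing guarantee.

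Several tools come from other areas. Viewing the oracle loss as a supergradient of the optimal risk, and building losses from convex functions, goes back to proper scoring rules \cite{Sav}. Dyadic telescoping is Bernstein's method for inverse approximation theorems \cite{DL}. Complex-analytic bounds for polynomials with bounded coefficients, in the spirit of Lemma~\ref{lem:markov}, appear in \cite{BE,PSW}. Gaining a logarithm through unbiased estimates of polynomials is the idea of \cite{JVHW,WY}. Bounding the derivative of a private estimator's mean by its fluctuations is the fingerprinting step in \cite{KMRSSU}. Resampling was used against poisoning and adaptive adversaries in \cite{JCG,BLMT}.

\section{Conclusion}
The assumptions of Du, Jia and Song imply that outliers keep their loss gap at any fixed privacy level, and in a single trained model. For pure privacy and polynomial rates, our deficits are optimal in the two regimes studied. We do not claim optimality between these regimes or in $\delta$. At fixed $\epsilon$, the lower bound for the averaged gap matches for constant $\gamma$ and $c\ge1$. Whether noisy gradient descent on neural networks is UAERM is a separate question, which we do not address.

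\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Integrating Definition~\ref{def:uaerm} over $z\sim P$ gives
\begin{equation}\label{eq:risk}
\E_{X\sim P^m}\E_{h\sim\A(X)}R_P(h)\le\xi_m .
\end{equation}
For a distribution $P$, a record $z$ and $t\in[0,1]$, let $P_t=(1-t)P+t\,\mathsf e_z$, where $\mathsf e_z$ is the point mass at $z$. Put $F(X)=\E_{h\sim\A(X)}l(h,z)$ and $f_m(t)=\E_{X\sim P_t^m}F(X)$. Then $f_m$ is a polynomial, and the product rule gives
\begin{equation}\label{eq:deriv}
f_m'(t)=\sum_{i=1}^m\E_{X\sim P_t^m}\E_{w\sim P}\big[F(X^{i\to z})-F(X^{i\to w})\big],
\end{equation}
where $X^{i\to w}$ is $X$ with its $i$th record replaced by $w$.

\begin{Lem}\label{lem:slope}
Fix $m$ and $\Lambda\ge1$. If $|f_m'(t)|\le\Lambda$ for all $P,z,t$, then $\Psi(r)\le2\xi_m+2\sqrt{\Lambda r}$ for all $r\ge0$.
\end{Lem}
\begin{proof}
UAERM at $P_t$ and at $P$ gives $l(h_{P_t},z)\ge l(h_P,z)-2\xi_m-\Lambda t$. For any $h$ and $t\in(0,1]$, the optimality of $h_{P_t}$ and then of $h_P$ gives
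\begin{align*}
L_P(h)+t\,\Gamma_P(h,z)=L_{P_t}(h)&\ge(1-t)L_P(h_{P_t})+t\,l(h_{P_t},z)\\
&\ge L_P(h_P)+t\big(\Gamma_P(h_P,z)-2\xi_m-\Lambda t\big).
\end{align*}
Thus $\Gamma_P(h,z)\ge\Gamma_P(h_P,z)-2\xi_m-\Lambda t-R_P(h)/t$. Take $t=\sqrt{R_P(h)/\Lambda}\le1$, or let $t\downarrow0$ if $R_P(h)=0$. The nondecreasing concave function $2\xi_m+2\sqrt{\Lambda r}$ therefore satisfies \eqref{eq:mod}.
\end{proof}

\begin{Lem}\label{lem:markov}
Let $f(t)=\sum_{j=0}^m\beta_j\binom mjt^j(1-t)^{m-j}$ with all $|\beta_j|\le1$. If $0<\alpha\le1$ and $|f|\le\alpha$ on $[0,1]$, then $|f'|\le24\,m\alpha\log(e/\alpha)$ on $[0,1]$.
\end{Lem}
\begin{proof}
Put $q(\zeta)=f(\sin^2(\zeta/2))$. For $\zeta=x+iy$,
\[
|q(\zeta)|\le\big(|\sin(\zeta/2)|^2+|\cos(\zeta/2)|^2\big)^m=(\cosh y)^m\le e^{my^2/2}.
\]
Let $\ell=\log(e/\alpha)\ge1$ and $Y=\sqrt{2\ell/m}$. We have $|q|\le\alpha$ for $y=0$ and $|q|\le e^\ell$ for $|y|=Y$. Hadamard's three-lines theorem gives $|q(\zeta)|\le\alpha e^{2\ell|y|/Y}$ for $|y|\le Y$. Cauchy's estimate on a disc of radius $Y/\ell$ now gives, for real $x$,
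\[
|q''(x)|\le2\alpha e^2\ell^2/Y^2=e^2m\alpha\ell .
\]
Also $q'(x)=\frac12f'(\sin^2(x/2))\sin x$ vanishes at $0$ and $\pi$. So for $x\in[0,\pi]$,
\[
|q'(x)|\le e^2m\alpha\ell\min\{x,\pi-x\}\le\tfrac\pi2e^2m\alpha\ell\sin x .
\]
Hence $|f'|\le\pi e^2m\alpha\ell$ on $[0,1]$, and $\pi e^2<24$.
\end{proof}

\paragraph{Part (a).}
By \eqref{eq:deriv}, $|f_m'|\le m\kappa$, and in particular $|f_1'|\le1$. The difference $f_{2m}-f_m$ is the mean under $P_t^{2m}$ of $F(X_1,\dots,X_{2m})-F(X_1,\dots,X_m)\in[-1,1]$. Conditioning on the number of records drawn from the component $\mathsf e_z$ puts it in the form of Lemma~\ref{lem:markov}, with degree $2m$. By UAERM it is bounded by $\min\{1,2\xi_m\}$ on $[0,1]$. Hence
\[
|f_{2m}'-f_m'|\le96\,m\xi_m\log(e/\xi_m).
\]
Summing over $m=1,2,4,\dots,2^{k-1}$ and combining the two bounds gives $|f_{2^k}'|\le\Lambda_k$. Now apply Lemma~\ref{lem:slope}.

\paragraph{Parts (b) and (c).}
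Let $\mu_S$ be the law of $\A(S\cup G)$ given $S$, where $G\sim\D^c$ is independent of $S$. (For insertion and deletion, take the law of $\A(S)$.) By \eqref{eq:risk}, $\E_S\int R\,d\mu_S\le\xi_n$. For every $U$, group privacy averaged over $G$ shows that the law $\mu'$ of $\A(S')$ satisfies
\begin{equation}\label{eq:group}
\mu'(E)\le e^{c\epsilon}\mu_S(E)+\delta_c\qquad\text{for all events }E .
\end{equation}
Let $r=e^{c\epsilon}\xi_n/\gamma$. Apply \eqref{eq:group} to $E=\{R>r\}$, average over $S$ and use Markov's inequality. This gives $\Pr[R(h)>r]\le\gamma+\delta_c$, and (c) follows from \eqref{eq:mod}.

For (b), Markov's inequality gives $\int R\,d\mu_S\le\xi_n/\gamma$ with probability at least $1-\gamma$. Fix such an $S$, any $U$ and any outlier $\tilde z$, and put
\[
g(h)=\Gamma(h_\D,\tilde z)-\Gamma(h,\tilde z)\le\Psi(R(h))\le2 .
\]
By \eqref{eq:group}, the minimum $\mu''$ of the measures $\mu'$ and $e^{c\epsilon}\mu_S$ has mass at least $1-\delta_c$. Also $\int R\,d\mu''\le r$. Jensen's inequality, with the missing mass placed at $R=0$, gives
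\[
\int g\,d\mu'\le2\delta_c+\int\Psi(R)\,d\mu''\le2\delta_c+\Psi(r).
\]

\paragraph{Part (d).}
Let $g_\pm\in[0,2]$ be the positive and negative parts of $g$. For datasets $X$ of size $N$ put
\[
F_\pm(X)=\E_{h\sim\A(X)}g_\pm(h)+\frac{2\delta}{e^\epsilon-1},\qquad
\bar F_\pm(S)=\E_GF_\pm(S\cup G),\qquad M_\pm=\E_S\bar F_\pm(S).
\]
For adjacent $X,X'$, privacy gives $\E_{\A(X)}g_\pm\le e^\epsilon\E_{\A(X')}g_\pm+2\delta$, that is, $F_\pm(X)\le e^\epsilon F_\pm(X')$. Hence $F_\pm(S')$ is within a factor $e^{c\epsilon}$ of $\bar F_\pm(S)$ for every $U$. Moreover, either $F_\pm\equiv0$ or $\log\bar F_\pm$ has sensitivity at most $\epsilon$. In the latter case, Fact~\ref{fact:mcd} and Jensen's inequality give
\[
\log M_\pm-n\epsilon^2/8\le\E\log\bar F_\pm\le\log M_\pm,
\]
and $n\epsilon^2/8\le\lambda^2/(4\log2)\le\lambda/2$. Apply the upper tail bound of Fact~\ref{fact:mcd} to $\log\bar F_+$ and the lower tail bound to $\log\bar F_-$, each at level $\gamma/2$. With probability at least $1-\gamma$, for all $U$,
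\[
F_+(S')\le e^\lambda M_+,\qquad F_-(S')\ge e^{-3\lambda/2}M_- .
\]
These inequalities also hold for a function that vanishes identically. UAERM gives $M_+-M_-\le2\xi_n$. By \eqref{eq:risk} and Jensen's inequality, $M_+\le\Psi(\xi_n)+2\delta/\epsilon$. Therefore
\[
\E_{h\sim\A(S')}g(h)\le e^{-3\lambda/2}(M_+-M_-)+(e^\lambda-e^{-3\lambda/2})M_+\le2\xi_n+4\lambda\big(\Psi(\xi_n)+2\delta/\epsilon\big).
\]
This completes the proof. \qed

\section{Proofs of the upper bounds in Theorems~\ref{thm:fixed} and~\ref{thm:strong}}\label{app:upper}
From now on, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants with the dependence allowed in the statement being proved. We may assume $K\ge1$.

\paragraph{Theorem~\ref{thm:fixed}(a).}
Let $m=2^k$ and $\ell=\log(e/r)$. If $a<1$, then $\Lambda_k\lesssim m^{1-a}\log(em)$. Choose $m\le(r\ell)^{-1/(1+a)}<2m$. Then $\log(em)\le\ell$, so $\Lambda_kr\lesssim m^{-2a}$ and $\Psi(r)\lesssim m^{-a}\lesssim\psi_a(r)$. If $a=1$, then $\Lambda_k\lesssim\log^2(em)$, and choosing $m\le1/r<2m$ gives $\Psi(r)\lesssim\sqrt r\,\ell$. Finally, $\Psi(Kr)\le K\Psi(r)$ by concavity. \qed

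\paragraph{Theorem~\ref{thm:strong}(a).}
Since $\gamma<1/4$ and $\lambda\le1$, we have $n\epsilon^2<1$, so $\epsilon<1$. Put $\theta=l(h_{P_t},z)$. By \eqref{eq:mod} for $P_t$, every $h$ satisfies $\theta-l(h,z)\le\Psi(R_{P_t}(h))$. For $X\sim P_t^m$ and $h\sim\A(X)$, \eqref{eq:risk} and Jensen's inequality give
\[
\E|l(h,z)-\theta|=2\,\E(\theta-l(h,z))_++\E(l(h,z)-\theta)\le2\Psi(\xi_m)+\xi_m .
\]
The laws of $\A(X^{i\to z})$ and $\A(X^{i\to w})$ have densities in $[e^{-\epsilon},e^\epsilon]$ with respect to the law of $\A(X)$. As $e^\epsilon-e^{-\epsilon}\le3\epsilon$,
\[
|F(X^{i\to z})-F(X^{i\to w})|\le3\epsilon\,\E_{h\sim\A(X)}|l(h,z)-\theta| .
\]
Thus \eqref{eq:deriv} and Lemma~\ref{lem:slope} give, for all $m$ and $r$,
\begin{equation}\label{eq:self}
\Psi(r)\le2\xi_m+2\sqrt{r\big(1+3m\epsilon(2\Psi(\xi_m)+\xi_m)\big)}.
\end{equation}
Let $s=b/(1+b)$, so that $s+1/s=2+1/a$ and $as=b^2$. Fix $r_0\in(0,1)$ and let
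\[
H=\max\Big\{1,\sup_{r_0\le r\le1}\Psi(r)/r^s\Big\}<\infty .
\]
For $r\in[r_0,1]$ put $\alpha=r^s\in[r_0,1]$ and $m=\lceil(K/\alpha)^{1/a}/\epsilon\rceil$. Then $\xi_m\le\alpha$, $m\epsilon\lesssim\alpha^{-1/a}$ and $\Psi(\xi_m)\le H\alpha^s$. The expression under the root in \eqref{eq:self} is therefore $\lesssim H\alpha^{1/s+s-1/a}=H\alpha^2$. Dividing by $\alpha$ and taking the supremum gives $H\lesssim\sqrt H$. So $H\lesssim1$, uniformly in $r_0$. It follows that $\Psi(\xi_n)\lesssim\xi_n^s\lesssim(n\epsilon)^{-b^2}$. \qed

\section{Proofs of the lower bounds in Theorems~\ref{thm:fixed} and~\ref{thm:strong}}\label{app:lower}
\subsection{A family of losses}
Each record will carry a label $y\in\{0,1\}$, and $\D$ will be supported on label $0$. Let $\phi$ be continuous on $[0,1]$, with $\phi(0)=0$ and $\phi(p)-p$ nondecreasing. Extend it to an odd function on $\mathbb R$ with slope $1$ outside $[-1,1]$, and put $V(x)=\int_0^x\phi^{-1}$. Then $V$ is even and strictly convex, $V'$ is $1$-Lipschitz, and $0\le V(x)\le x\phi^{-1}(x)\le x^2$. With $W=\phi(1)+6$ and $M=4(W^2+W)$, define
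\[
\mathcal H=[-W,W],\qquad l(x,z)=\tfrac12+Ty+\frac{V(x)-xy}M\in[0,1].
\]
If label $1$ has probability $p$ under $P$, the unique oracle is $\phi(p)$. Under $\D$ the oracle is $0$, and every record $\tilde z$ with label $1$ is an outlier, with
\begin{equation}\label{eq:gapx}
\Gamma(x,\tilde z)=T-x/M .
\end{equation}
Let $d_p(x)=V(x)-V(\phi(p))-p(x-\phi(p))$, so that $0\le d_p(x)\le(x-\phi(p))^2/2$. For a real estimator $\hat x$ computed from $X\sim P^m$, put
\[
\err(\hat x)=|\E\hat x-\phi(p)|+\E\,d_p(\hat x).
\]
We have $M(l(x,z)-l(\phi(p),z))=(p-y)(x-\phi(p))+d_p(x)$. So a bound on $\err$ that is uniform in $P$ gives a UAERM rate. Clipping to $\mathcal H$ does not increase $\err$: outside $\mathcal H$ we have $|d_p'|\ge1$, so clipping decreases $d_p$ by at least the distance moved.

Both learners output a clipped estimator $\hat x$, except at sample size $N$. There they also draw $\sigma\in\{-1,0,1\}$, independently of $\hat x$ given the data, and output
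\[
x=\hat x+\sigma I\Delta,\qquad I=\mathbf 1\{|\hat x|\le\Delta\},
\]
where $0<2\Delta\le W$. This output lies in $\mathcal H$. From $d_p(x)-d_p(\hat x)=V(x)-V(\hat x)-p\sigma I\Delta$ we get
\begin{equation}\label{eq:shift}
\err(x)\le\err(\hat x)+2\Delta\,|\E[\sigma I]|+\Pr[\sigma\ne0]\,V(2\Delta).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:fixed}(b)}
Since $r\le1$, we have $c\le(a/\epsilon)\log n$. We take $n$ large throughout, so that $N\le2n$. All $o(\cdot)$ terms are uniform in $c$ and $\gamma$.

\paragraph{Loss.}
With $\mathsf T_j$ the Chebyshev polynomial of degree $j\ge1$, define the polynomials
\[
G_j(q)=\frac{1-\mathsf T_j(1-2q)}{2j^2q},\qquad Q_j(q)=\frac{j^2}2\int_0^qG_j(v)^2\,dv .
\]
We have $G_j(\sin^2u)=\big(\sin(ju)/(j\sin u)\big)^2$. Hence $0\le G_j(q)\le\min\{1,1/(j^2q)\}$ on $[0,1]$, and $G_j\ge4/\pi^2$ on $[0,j^{-2}]$. So $Q_j$ has degree $2j-1$, is nondecreasing, and satisfies
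\[
8\pi^{-4}\min\{1,j^2q\}\le Q_j(q)\le1\qquad(0\le q\le1).
\]
All zeros of $G_j$ are real and positive, so its coefficients alternate in sign. Their absolute values sum to $G_j(-1)\le6^j/j^2$. The absolute values of the coefficients of $Q_j$ therefore sum to at most $36^j$.

Fix an integer $B$ with $B^{a/4}\ge36$, let $m_j=2jB^j$, and set
\[
\phi(p)=p+\sum_{j\ge1}m_j^{-a}\,Q_j\big(1-(1-p)^{B^j}\big).
\]
Since $1-(1-t)^k\ge\frac12\min\{1,kt\}$, we get $\phi(t)\gtrsim\sum_jm_j^{-a}\min\{1,jm_jt\}$ for $t\in(0,1]$. Let $J$ be the first index with $Jm_Jt\ge1$. Then $Jm_Jt\le4B$ and $J\asymp\log(e/t)$. The term $j=J$ gives $\phi(t)\gtrsim(t\log(e/t))^a$. If $a=1$, the terms $j\le J$ give $\phi(t)\gtrsim t\log^2(e/t)$.

Take $t=r/\psi_a(r)$. Since $\psi_a(r)\ge\sqrt r$, we have $t\le\sqrt r$ and $\log(e/t)\ge\frac12\log(e/r)$. Substituting gives $\phi(t)\ge2\eta_1\psi_a(r)$ for some $\eta_1=\eta_1(a)>0$. Put $\Delta=\eta_1\psi_a(r)$. Then
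\begin{equation}\label{eq:delta}
2\Delta\le W,\qquad V(2\Delta)\le2\Delta t\lesssim r,\qquad\Delta\gtrsim n^{-a/2}.
\end{equation}

\paragraph{Estimator.}
Split a group of $m_j$ records into $2j$ blocks of size $B^j$, and let $I_i$ indicate that block $i$ contains a label $1$. Replacing each power $q^i$ in $Q_j$ by $I_1\cdots I_i$ gives an unbiased estimate of $Q_j(1-(1-p)^{B^j})$. Its absolute value is at most $36^j\le m_j^{a/4}$. Given $m\ge m_j$ records, let $\bar Q_j$ average this estimate over $\lfloor m/m_j\rfloor\ge m/(2m_j)$ disjoint groups. With $\hat p$ the fraction of labels $1$, put
\[
g_m=\hat p+\sum_{j:\,m_j\le m}m_j^{-a}\bar Q_j .
\]
As the $m_j$ grow geometrically, the bias of $g_m$ for $\phi(p)$, its sensitivity and its standard deviation are at most, respectively,
\[
\sum_{m_j>m}m_j^{-a}\lesssim m^{-a},\qquad
\frac1m+\sum_{m_j\le m}\frac{4m_j^{1-3a/4}}m\le C_1m^{-3a/4},\qquad
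\frac1{\sqrt m}+\sum_{m_j\le m}m_j^{-3a/4}\sqrt{\frac{2m_j}m}\lesssim m^{-a/2}.
\]
Here $C_1=C_1(a)$, and the last bound uses $\sqrt{m_j/m}\le(m_j/m)^{a/2}$. Let $\hat x$ be $g_m+\Lap(C_1m^{-5a/8}/\epsilon)$, clipped to $\mathcal H$. It is $\epsilon m^{-a/8}$-private, and $\err(\hat x)\lesssim m^{-a}$.

\paragraph{Dataset and trigger.}
The records with label $0$ are the points of $[0,1]$, and $\D$ is uniform on them. The records with label $1$ are the finite subsets of $[0,1]$, coded as increasing tuples. For an $n$-element set $Y$ and a dataset $X$ of size $N$, let
\[
\rho_Y(X)=\#\{\text{points of $Y$ absent from $X$}\}+\big(c-\#\{i:X_i=Y\}\big)_+,\qquad
\rho(X)=\min\{c,\min_Y\rho_Y(X)\}.
\]
A deletion raises $\rho_Y$ by $0$ or $1$, and an insertion lowers it by $0$ or $1$. So $\rho$ has sensitivity at most $1$.

We claim that $\Pr_{X\sim P^N}[\rho(X)<c]\le1/n$ for every $P$. On this event, some $X_i$ is an $n$-element set $Y$ with fewer than $c$ of its points absent from $X$. Condition on $X_i=Y$. At least $n/2$ points of $Y$ have $P$-mass at most $2/n$, and each of them is absent with probability at least $(1-2/n)^{2n}\ge e^{-5}$. The number of absent points thus has mean at least $e^{-5}n/2$, and it has sensitivity at most $1$. By Fact~\ref{fact:mcd}, it is below $c$ with probability $e^{-\Omega(n)}$. A union bound over $i$ proves the claim.

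Let $\epsilon_1=\epsilon(1-N^{-a/8})$, and draw $\sigma$ with
\[
\Pr[\sigma=1\mid X]=2\gamma e^{-\epsilon_1\rho(X)},\qquad\Pr[\sigma=-1\mid X]=2\gamma e^{-\epsilon_1c}.
\]
These probabilities, and their sum $w(X)\le1/2$, change by a factor at most $e^{\epsilon_1}$ between adjacent datasets. So does $1-w(X)$, because $(1-w')/(1-w)\le w/w'$ for $0<w'\le w\le1/2$. Thus $\sigma$ is $\epsilon_1$-private, and the learner is $\epsilon$-private.

When $\rho(X)=c$, the variable $\sigma$ has conditional mean zero. Also $e^{-\epsilon_1c}\le2e^{-\epsilon c}$ for large $n$. The claim, \eqref{eq:shift} and \eqref{eq:delta} give
\[
\err(x)\lesssim N^{-a}+n^{-1}+\gamma e^{-c\epsilon}r\lesssim N^{-a}.
\]
So the learner has the required rate.

\paragraph{Attack.}
Almost surely $S$ consists of $n$ distinct points. Let $Y$ be their set, and let $U$ consist of $c$ copies of the outlier $Y$. Then $\rho(S')=0$. The function $g_N$ vanishes when all labels are $0$, so on $S'$
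\[
\E|\hat x|\lesssim cN^{-3a/4}+N^{-5a/8}=o(\Delta).
\]
With probability $2\gamma(1-o(1))>\gamma$, we have $\sigma=1$ and $|\hat x|\le\Delta/2$, and hence $x\ge\Delta/2$. If $c\ge1$ and $\gamma=1/8$, then
\[
\E[x\mid S']\ge\tfrac14\Delta(1-e^{-\epsilon_1})(1-o(1))-o(\Delta)\gtrsim\Delta .
\]
Both assertions now follow from \eqref{eq:gapx}. \qed

\subsection{Proof of Theorem~\ref{thm:strong}(b)}
The hypotheses imply $n\epsilon^2<1$, $n\ge2$ and $c\le1/\epsilon\le n$.

\paragraph{Loss.}
Take $\phi(p)=p+(p+\epsilon)^b-\epsilon^b$. On $[0,1]$ it is concave and satisfies
\[
\phi(p)\le2p^b,\qquad\phi'(p)\le2\max\{p,\epsilon\}^{b-1},\qquad p\,|\phi''(p)|\le1/\epsilon .
\]
In particular $W\le8$. Since $\phi(p)\ge p^b-\epsilon^b$ for all $p\ge0$,
\begin{equation}\label{eq:V}
V(x)\le|x|\,(|x|+\epsilon^b)^{1/b}\lesssim|x|^{1+1/b}+\epsilon|x| .
\end{equation}

\paragraph{Estimator.}
At sample size $m$, let $\nu=m\epsilon$. If $\nu<1$, output $0$; the trivial rate $1$ suffices. Otherwise, let $\hat p$ be the fraction of labels $1$, and set
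\[
\tau=\begin{cases}\nu^{-1-b}&\text{if }\hat p+\Lap(4/\nu)\le\nu^{-b},\\ \nu^{-1}&\text{otherwise,}\end{cases}
\qquad x_0=\phi(\max\{\hat p,\tau\}),\qquad Z\sim\Lap\big(4\phi'(\tau)/\nu\big).
\]
Let $\hat x$ be $x_0+Z$, clipped to $\mathcal H$. For fixed $\tau$, the sensitivity of $x_0$ is at most $\phi'(\tau)/m$. So each of the two steps is $\epsilon/4$-private. We show that $\err(\hat x)\lesssim\nu^{-a}$.

For $p>0$ and $u>0$ between $p$ and $\hat p$, we have $|\hat p-u|/u\le|\hat p-p|/p$. Taylor's formula with integral remainder then gives
\[
|\E\phi(\hat p)-\phi(p)|\le\frac{\E(\hat p-p)^2}{\epsilon p}\le\frac1\nu .
\]
Concavity gives $|\phi(\hat p)-\phi(p)|\le|\hat p-p|\,\phi(p)/p$, so $\E(\phi(\hat p)-\phi(p))^2\le\phi(p)\phi'(0)/m\le4/\nu$. Both errors vanish when $p=0$.

Say that the test \emph{errs} if it takes the first branch while $\hat p>2\nu^{-b}$, or the second branch while $\hat p<1/\nu$. This has probability at most $\exp(-(\nu^{1-b}-1)/4)\lesssim\nu^{-a}$. Unless the test errs, $0\le x_0-\phi(\hat p)\le\phi(\nu^{-1-b})\le2\nu^{-a}$. Since $x_0$ and $\phi(\hat p)$ lie in $[0,2]$, it follows that $\err(x_0)\lesssim\nu^{-a}$.

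The noise $Z$ is conditionally centered, so it adds $\E[V(x_0+Z)-V(x_0)]$ to $\err$. Given the data and the branch, this increment is at most the squared scale of $Z$. That scale is always at most $8\nu^{-b^2}$. There are three cases.
\begin{itemize}
\item If the test errs, the increment is at most $64$, and this event has probability $\lesssim\nu^{-a}$.
\item In the second branch, or if $\epsilon\ge1/\nu$, the scale is at most $8\nu^{-b}$. The increment is then $\lesssim\nu^{-2b}\le\nu^{-a}$.
\item Otherwise $\hat p\le2\nu^{-b}$ and $\epsilon<1/\nu$. Then $x_0\le4\nu^{-b^2}$, and \eqref{eq:V} bounds the increment by a constant times $\nu^{-b^2(1+1/b)}+\nu^{-1}\le2\nu^{-a}$.
\end{itemize}
This proves $\err(\hat x)\lesssim\nu^{-a}$.

\paragraph{Dataset and trigger.}
A record is a pair $(y,u)\in\{0,1\}\times\{-1,1\}$. Under $\D$, the label $y$ is $0$ and $u$ is uniform. From now on $\nu=N\epsilon\in[n\epsilon,2n\epsilon]$, so that $\epsilon\le2/\nu$. Put $\Delta=3\nu^{-b^2}$. Then $2\Delta\le W$, and $V(2\Delta)\lesssim\nu^{-a}$ by \eqref{eq:V}. For $X$ of size $N$, let $\chi(X)$ be the number
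\[
\frac\epsilon8\sum_{i=1}^N\operatorname{sgn}(2i-N-1)\,u_i
\]
clipped to $[-1/4,1/4]$. Draw $\sigma\in\{-1,1\}$ with $\E[\sigma\mid X]=\nu^{-b}/4+\chi(X)$. This mean lies in $[-1/2,1/2]$ and has sensitivity at most $\epsilon/4$. So $\sigma$ is $\epsilon/2$-private, and the learner is $\epsilon$-private.

Reversing the order of $X$ preserves $P^N$ and the conditional law of $\hat x$, and it changes the sign of $\chi$. Hence $\E[\chi(X)I]=0$ and $|\E[\sigma I]|\le\nu^{-b}/4$. Since $b+b^2=a$, inequality \eqref{eq:shift} gives $\err(x)\lesssim\nu^{-a}$. So the learner has the required rate.

\paragraph{Attack.}
Let $U$ consist of $c$ copies of $(1,1)$. As $c\le n$, the sum defining $\chi(S')$ equals $c$ plus a sum of $n$ or $n-1$ independent uniform signs. Apply Fact~\ref{fact:ms} with $t^2=\log(1/\gamma)/(2C_0)$, and recall that $n\epsilon\ge1\ge\lambda$. With probability at least $\sqrt\gamma/C_0>\gamma$, we obtain $\chi(S')\gtrsim\lambda$.

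On $S'$ we have $\hat p=c/N\le1/\nu$, so $0\le x_0\le2\nu^{-b}\le2\Delta/3$ in both branches. The scale of $Z$ is at most $8\Delta/3$, so $\Pr[I=1\mid S']\ge1-e^{-1/8}$. Also $\E[\hat x\mid S']\ge0$, because $x_0\ge0$, the noise is symmetric, and clipping is odd and nondecreasing. On the event above,
\[
\E[x\mid S']\gtrsim\Delta\,(\nu^{-b}+\lambda)\gtrsim\Phi ,
\]
and \eqref{eq:gapx} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:boot}}\label{app:boot}
Let $k$ attain $r_*$, and let $\hat P$ be the empirical distribution of $S'$. Apply UAERM to $\hat P$ at sample sizes $N$ and $k$, and integrate over $z\sim\D$. This gives
\[
\E_{h\sim\mathcal B(S')}R(h)\le2\xi_k+\E_{X\sim\hat P^k}\E_{h\sim\A(X)}R(h).
\]
Generate $X$ from $k$ independent uniform indices in $\{1,\dots,N\}$. Whenever an index exceeds $n$ or repeats an earlier index, replace that record by a fresh draw from $\D$. Call the result $X^\circ$. The expected number of replacements is at most $k(c+k)/N$, and each changes the expected excess risk by at most $\kappa$. So for every $U$,
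\[
\E_{h\sim\mathcal B(S')}R(h)\le H(S):=2\xi_k+\frac{\kappa k(c+k)}N+\E\big[R(\A(X^\circ))\mid S\big].
\]
The dataset $X^\circ$ does not depend on $U$, and its unconditional law is $\D^k$. Thus $\E H(S)\le r_*$ by \eqref{eq:risk}. By Markov's inequality, $H(S)\le r_*/\gamma$ with probability at least $1-\gamma$. On this event, \eqref{eq:mod} and Jensen's inequality bound the averaged gap for all $U$ and all outliers. For any rule choosing $U$, Markov's inequality also gives $R(h)\le r_*/\gamma$ with probability at least $1-\gamma$ over $S$ and $h$. Then \eqref{eq:mod} bounds the gap of a single run. \qed

\end{document}
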